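\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand\bR{\mathbb{R}}
\newcommand\bB{\mathbb{B}}
\newcommand\cF{\mathcal{F}}
\newcommand\cL{\mathcal{L}}
\newcommand\cS{\mathcal{S}}
\newcommand\frA{\mathfrak{A}}
\newcommand\frB{\mathfrak{B}}
\newcommand\bbeta{{\bm{\beta}}}
\newcommand\env[1]{\langle #1\rangle}

\begin{document}

\title[A short proof of the dynamic programming principle]
{A short proof of the dynamic programming principle for uniformly
nondegenerate stochastic differential games in domains}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of Krylov's dynamic programming principle for
uniformly nondegenerate stochastic differential games in a bounded
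domain, under the original assumptions. The filtration is arbitrary,
the stopping may be randomized and may depend on the controls in any
way, and the discount rate and the running payoff may be discontinuous
and unbounded. We use no solvability theorem for Isaacs equations and
no comparison theorem for viscosity solutions. Besides It\^o calculus,
the proof quotes only the $L_d$ estimate needed to define the value
function and Alexandrov's theorem on convex functions.

The same construction shows that the value function is locally H\"older
continuous and depends on the game only through its Isaacs operator.
\end{abstract}

\maketitle

\section{Introduction}

For stochastic differential games the dynamic programming principle is
hard to obtain from the definition of the value, because nonanticipating
strategies are difficult to condition and to paste together. Fleming and
Souganidis \cite{FS89} established it for deterministic times in the
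whole space. Buckdahn and Li \cite{BL08} gave a proof by backward
stochastic equations, and Kovats \cite{Ko09} treated smooth domains.

\'Swi\c{e}ch \cite{Sw96} starts instead from the viscosity solution of
the Isaacs equation, regularizes it, and applies It\^o's formula along
feedback controls updated on a time grid. S\^{\i}rbu \cite{Si14,Si15},
working with feedback strategies, encloses the value between two Perron
envelopes. Both authors deal with continuous data in the whole space.
Both rely on the comparison theorem for viscosity solutions, the first
to have a solution to start from, and the second to identify the two
envelopes.

The result we are concerned with is Theorem 2.1 of Krylov \cite{Kr14}.
It covers nonsmooth domains, measurable discount rates and running
payoffs, and arbitrary ordinary or randomized stopping times. Its proof
rests on the theorem of \cite{Kr12} that certain cut-off Isaacs
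equations have solutions with two derivatives. By the verification
theorems of \cite{Kr13} these solutions are the values of games with
additional, penalized controls. One then shows, for each player in turn,
that the penalized values converge to the original one, and passes to
the limit in the domain and in the data. The later paper \cite{Kr14b}
uses the same solvability theorem. We know of no proof in this
generality that does without it.

Our proof is based on the observation that no solution is needed. It is
enough to have smooth functions $\hat v$ and $\check v$, with almost the
right boundary values, such that $\hat v$ is almost a supersolution,
$\check v$ is almost a subsolution, and
$\hat v\le\check v+\varepsilon$. Indeed, It\^o's formula shows that the
value $v$ satisfies $\check v\le v\le\hat v$ up to small errors. So both
functions are close to $v$, and each passes to $v$ one half of the
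dynamic programming principle.

Such a pair comes from a single Perron envelope. Let $U$ be the infimum
of piecewise smooth supersolutions. Its sup-convolution is almost a
subsolution and lies \emph{above} $U$. By compactness it lies, up to
$\varepsilon$, above one of the supersolutions, and it remains to
mollify these two functions. We measure the error in the equation in
$L_d$, and for that reason we never have to show that $U$ is continuous
or that it is a supersolution. Thus the ordering, which in the viscosity
approach comes from Jensen's lemma and the theorem on sums, holds here
by construction. Moreover, both functions coincide with barriers near
the boundary. As a result we work with one game in one domain
throughout.

Several ingredients are borrowed, although we prove them in the form
needed. The verification argument of Lemma \ref{lem:ver} is that of
\cite{Sw96}, as presented in \cite{Kr13,Kr14b}. The idea of preparing
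for it by sup-convolution and mollification is also from \cite{Sw96}.
Lemma \ref{lem:perron} is Ishii's bump construction \cite{Is87},
combined with the compactness argument used in \cite{Si14,Si15}.
Envelopes of classical semisolutions appear in \cite{EKTZ}. The
computation in Lemma \ref{lem:conv} is a standard one for
sup-convolutions, see \cite{JLS,CIL}. Our contribution is the way these
are combined in Theorem \ref{thm:pair} and Section \ref{sec:proof}.

Section \ref{sec:main} contains the statements. The probabilistic part
of the proof is in Section \ref{sec:aux} and the analytic part is in
Section \ref{sec:approx}. They are put together in Section
\ref{sec:proof}. Section \ref{sec:cor}, which is not needed for the main
theorem, derives two consequences.

\section{Main results}\label{sec:main}

Let $A$ and $B$ be separable metric spaces and let $d_1\ge d\ge1$ be
integers. The data are a $d\times d_1$ matrix $\sigma^{\alpha\beta}(x)$,
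a vector $b^{\alpha\beta}(x)\in\bR^d$, and real numbers
$c^{\alpha\beta}(x)\ge0$, $f^{\alpha\beta}(x)$, $g(x)$, given for
$\alpha\in A$, $\beta\in B$, $x\in\bR^d$. We put $a=\sigma\sigma^*/2$
and $\|\sigma\|^2=\operatorname{tr}\sigma\sigma^*$, and we sum over
repeated indices. For any function $h^{\alpha\beta}(x)$ write
\[
\env{h}(x)=\sup_{\alpha\in A,\,\beta\in B}|h^{\alpha\beta}(x)|.
\]
Given $\zeta\in C_0^\infty(\bR^d)$ with integral one, let
$u^{(\rho)}(x)=\int u(x-\rho y)\zeta(y)\,dy$ for $\rho>0$.

\begin{assumption}\label{as:data}
(i) The functions $\sigma,b,c,f$ are Borel in $(\alpha,\beta,x)$. For
fixed $x$ they are continuous in $\beta$, and continuous in $\alpha$
uniformly in $\beta$. The function $g$ is bounded and uniformly
continuous.

(ii) The functions $\env c$ and $\env f$ are finite everywhere. For some
constants $K_0,K_1$ and all $\alpha,\beta$, the functions
$\sigma^{\alpha\beta}$ and $b^{\alpha\beta}$ are bounded in norm by
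$K_0$ and are Lipschitz in $x$ with constant $K_1$.

(iii) The functions $\env c$ and $\env f$ belong to $L_{d,loc}(\bR^d)$,
and $\env{c-c^{(\rho)}}$ and $\env{f-f^{(\rho)}}$ tend to zero in
$L_{d,loc}(\bR^d)$ as $\rho\downarrow0$.

(iv) For some $\delta\in(0,1]$, the eigenvalues of all the matrices
$a^{\alpha\beta}(x)$ lie in $[\delta,\delta^{-1}]$.
\end{assumption}

Define
\[
L^{\alpha\beta}u=a^{\alpha\beta}_{ij}D_{ij}u+b^{\alpha\beta}_iD_iu
-c^{\alpha\beta}u,\qquad
H[u]=\sup_{\alpha\in A}\inf_{\beta\in B}
(L^{\alpha\beta}u+f^{\alpha\beta}).
\]
By (i), the suprema and infima above can be taken over countable sets,
so they are Borel functions of $x$. Fix a bounded domain
$D\subset\bR^d$ and write $\|\cdot\|_d$ for the norm in $L_d(D)$.

\begin{assumption}\label{as:barrier}
Some nonnegative $G\in C(\bar D)\cap C^2_{loc}(D)$ vanishes on
$\partial D$ and satisfies $L^{\alpha\beta}G\le-1$ in $D$ for all
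$\alpha,\beta$.
\end{assumption}

Let $w_t$ be a $d_1$-dimensional Wiener process relative to a filtration
$\{\cF_t\}$ of complete $\sigma$-fields on a complete probability space.
Let $\frA$ and $\frB$ be the sets of progressively measurable processes
with values in $A$ and $B$. A strategy is a map $\bbeta:\frA\to\frB$
with the following property. For each $s\in(0,\infty)$, if almost surely
$\alpha^1_t=\alpha^2_t$ for almost all $t\le s$, then almost surely
$\bbeta_t(\alpha^1_\cdot)=\bbeta_t(\alpha^2_\cdot)$ for almost all
$t\le s$. The set of strategies is denoted by $\bB$.

For $\alpha_\cdot\in\frA$, $\beta_\cdot\in\frB$, and $x\in\bR^d$, let
$x_t$ be the solution of
\begin{equation}\label{sde}
x_t=x+\int_0^t\sigma^{\alpha_s\beta_s}(x_s)\,dw_s
+\int_0^tb^{\alpha_s\beta_s}(x_s)\,ds,
\end{equation}
let $\tau$ be its first exit time from $D$, and let
$\phi_t=\int_0^tc^{\alpha_s\beta_s}(x_s)\,ds$. We indicate the controls
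and the starting point on the expectation sign, under which $f(x_t)$
means $f^{\alpha_t\beta_t}(x_t)$, and likewise for other functions. The
value function is
\[
v(x)=\inf_{\bbeta\in\bB}\sup_{\alpha_\cdot\in\frA}
E_x^{\alpha_\cdot\bbeta(\alpha_\cdot)}
\Big[g(x_\tau)e^{-\phi_\tau}+\int_0^\tau f(x_t)e^{-\phi_t}\,dt\Big].
\]
It is well defined thanks to Krylov's estimate for It\^o processes
\cite[Section 2.2]{Kr77}: there is a constant $N_0$, depending only on
$d,\delta,K_0$, and the diameter of $D$, such that
\begin{equation}\label{kry}
E_x^{\alpha_\cdot\beta_\cdot}\int_0^\tau|k(x_t)|\,dt\le N_0\|k\|_d
\end{equation}
for all Borel $k$, all controls, and all $x$. In particular,
$E_x^{\alpha_\cdot\beta_\cdot}\tau$ is bounded by a constant.

The following is Theorem 2.1 of \cite{Kr14}.

\begin{theorem}\label{thm:dpp}
Let Assumptions \ref{as:data} and \ref{as:barrier} hold.

{\rm(i)} The function $v$ is bounded and continuous on $\bR^d$.

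{\rm(ii)} For every $(\alpha_\cdot,\beta_\cdot,x)$ let there be given a
stopping time $\gamma=\gamma^{\alpha_\cdot\beta_\cdot x}\le\tau$ and a
progressively measurable process
$\lambda_t=\lambda_t^{\alpha_\cdot\beta_\cdot x}\ge0$ such that
$\psi_t=\int_0^t\lambda_s\,ds$ is finite for all $t<\infty$. Then, for
all $x\in\bR^d$,
\begin{equation}\label{dpp}
\begin{split}
v(x)=\inf_{\bbeta\in\bB}\sup_{\alpha_\cdot\in\frA}
E_x^{\alpha_\cdot\bbeta(\alpha_\cdot)}
\Big[&v(x_\gamma)e^{-\phi_\gamma-\psi_\gamma}\\
&+\int_0^\gamma\{f(x_t)+\lambda_tv(x_t)\}e^{-\phi_t-\psi_t}\,dt\Big].
\end{split}
\end{equation}
\end{theorem}

The proof also yields the next two statements. The first is Theorem 2.2
of \cite{Kr14}. The second corresponds to the case of Theorem 2.3 there
with no change of variables, no weight, and no auxiliary parameter. We
do not treat the general form of that theorem.

\begin{theorem}\label{thm:holder}
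Under the same assumptions, $v$ is locally H\"older continuous in $D$,
with an exponent determined by $d$ and $\delta$.
\end{theorem}

\begin{theorem}\label{thm:compare}
Consider two games satisfying Assumptions \ref{as:data} and
\ref{as:barrier}, with the same $D$ and $g$ but possibly with different
control sets and probability spaces. Let $H,H'$ be their operators and
$v,v'$ their values. Suppose that $H[q](x)\le0$ implies $H'[q](x)\le0$
for every $x\in D$ and every quadratic polynomial $q$. Then $v'\le v$.
In particular, $H'=H$ implies $v'=v$.
\end{theorem}

Here and below ``quadratic'' means of degree at most two, and
$t^\pm=\max(\pm t,0)$.

\section{An auxiliary result}\label{sec:aux}

Assumption \ref{as:barrier} plays no role in this section. Fix $\gamma$
and $\lambda$ as in Theorem \ref{thm:dpp}. For $u\in C(\bar D)$ and
$x\in\bar D$, let $Tu(x)$ be the right-hand side of \eqref{dpp} with $u$
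in place of $v$. Since
$e^{-\psi_\gamma}+\int_0^\gamma\lambda_te^{-\psi_t}\,dt=1$, we have
\begin{equation}\label{contr}
|Tu_1-Tu_2|\le\sup_{\bar D}|u_1-u_2|.
\end{equation}
When $\gamma=\tau$ and $\lambda=0$ we write $T_0$ for $T$. Thus
$v=T_0g$, and for $T_0$ the supremum in \eqref{contr} can be taken over
$\partial D$.

Call a function $h^{\alpha\beta}(x)$ \emph{regular} on a compact set
$\Gamma$ if it is bounded on $A\times B\times\Gamma$, is continuous in
$(\alpha,\beta)$, and has a modulus of continuity in $x\in\Gamma$
independent of $(\alpha,\beta)$. In that case
\[
\bar h(x):=\sup_{\alpha\in A}\inf_{\beta\in B}h^{\alpha\beta}(x)
\]
has the same modulus of continuity. Sums, products, and maxima of two
regular functions are regular. The functions $a_{ij}$, $b_i$,
$c^{(\rho)}$, $f^{(\rho)}$ are regular on $\bar D$; for the last two,
continuity in $(\alpha,\beta)$ follows by dominated convergence.

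\begin{lemma}\label{lem:ver}
Let $u\in C(\bar D)\cap C^2_{loc}(D)$, let $h$ be regular on $\bar D$,
and let $\mu\ge0$ be a Borel function on $D$.

{\rm(i)} If $L^{\alpha\beta}u+f^{\alpha\beta}\le h^{\alpha\beta}+\mu$ in
$D$ for all $\alpha,\beta$, then $Tu\le u+N_0\|\bar h^++\mu\|_d$.

{\rm(ii)} If $L^{\alpha\beta}u+f^{\alpha\beta}\ge h^{\alpha\beta}-\mu$
in $D$ for all $\alpha,\beta$, then $Tu\ge u-N_0\|\bar h^-+\mu\|_d$.
\end{lemma}

\begin{proof}
On $\partial D$ we have $Tu=u$, so fix $x\in D$. For any pair of
controls let $J$ be the expectation in the definition of $Tu(x)$. Then
\begin{equation}\label{ito}
-E_x^{\alpha_\cdot\beta_\cdot}\int_0^\tau(Lu+f)^-(x_t)\,dt\le J-u(x)\le
E_x^{\alpha_\cdot\beta_\cdot}\int_0^\tau(Lu+f)^+(x_t)\,dt.
\end{equation}
Indeed, first replace $\gamma$ by $\gamma\wedge\tau_m$, where $\tau_m$
is the first time $x_t$ is within distance $1/m$ of $\partial D$. By
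It\^o's formula, $J-u(x)$ is then the expectation of
$\int_0^{\gamma\wedge\tau_m}(Lu+f)(x_t)e^{-\phi_t-\psi_t}\,dt$, which
lies between the stated bounds. Now let $m\to\infty$. The random
variable in $J$ converges and is dominated by
$\sup|u|+\int_0^\tau\env f(x_t)\,dt$, which is integrable by
\eqref{kry}.

Let $\omega$ be a bounded nondecreasing modulus of continuity of $h$.
For an integer $n\ge1$ put
\[
\kappa(t)=\lfloor nt\rfloor/n,\qquad
\nu_t=1/n+2\omega(|x_t-x_{\kappa(t)}|).
\]
Conditioning on $\cF_{\kappa(t)}$ gives, for any controls,
\[
E\int_0^\tau|x_t-x_{\kappa(t)}|^2\,dt
\le\frac{4K_0^2}{n}\int_0^\infty P(\tau>\kappa(t))\,dt
\le\frac{4K_0^2}{n}(E\tau+1).
\]
For each $\varepsilon>0$ there is $N_\varepsilon$ with
$\omega(r)\le\varepsilon+N_\varepsilon r^2$. Hence
\begin{equation}\label{nu}
\sup_{\alpha_\cdot\in\frA,\,\beta_\cdot\in\frB}
E_x^{\alpha_\cdot\beta_\cdot}\int_0^\tau\nu_t\,dt\to0
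\quad\text{as }n\to\infty.
\end{equation}

(i) For $\alpha\in A$ and $y\in\bar D$, let $\beta(\alpha,y)$ be the
first term $\beta$ of a fixed dense sequence in $B$ for which
$h^{\alpha\beta}(y)<\bar h(y)+1/n$. Extend it by a constant for
$y\notin\bar D$. This is a Borel function. Given $\alpha_\cdot\in\frA$,
solve \eqref{sde} with $\beta_t=\beta(\alpha_t,x_{\kappa(t)})$
successively on the intervals $[k/n,(k+1)/n]$, and call the resulting
control $\bbeta(\alpha_\cdot)$. If two controls $\alpha_\cdot$ agree up
to time $s$, then, by uniqueness for \eqref{sde} and induction on $k$,
so do the two solutions. Therefore $\bbeta\in\bB$. For every
$\alpha_\cdot$ and $t<\tau$ we have
$h^{\alpha_t\beta_t}(x_t)\le\bar h(x_t)+\nu_t$, so that
\[
(Lu+f)^+(x_t)\le(\bar h^++\mu)(x_t)+\nu_t.
\]
The assertion follows from \eqref{ito}, \eqref{kry}, and \eqref{nu}.

(ii) The relatively open sets
$\{y\in\bar D:\inf_\beta h^{\alpha\beta}(y)>\bar h(y)-1/n\}$,
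$\alpha\in A$, cover $\bar D$. A finite subcover gives a Borel function
$\alpha(y)$ on $\bR^d$ such that $h^{\alpha(y)\beta}(y)>\bar h(y)-1/n$
for all $y\in\bar D$ and $\beta\in B$.

Take any $\bbeta\in\bB$. Put $\alpha^0_t\equiv\alpha(x)$. Once
$\alpha^{k-1}_\cdot$ is defined, let $x^{k-1}_t$ solve \eqref{sde} with
the controls $\alpha^{k-1}_\cdot,\bbeta(\alpha^{k-1}_\cdot)$, and set
\[
\alpha^k_t=\alpha^{k-1}_t\quad(t<k/n),\qquad
\alpha^k_t=\alpha(x^{k-1}_{k/n})\quad(t\ge k/n).
\]
Let $\alpha_\cdot\in\frA$ be the control that equals
$\alpha^{k-1}_\cdot$ on $[0,k/n)$ for every $k$, and let $x_t$
correspond to $\alpha_\cdot$ and $\beta_\cdot=\bbeta(\alpha_\cdot)$.
Since $\bbeta$ is a strategy, $x_{k/n}=x^{k-1}_{k/n}$ almost surely.
Thus $\alpha_t=\alpha(x_{\kappa(t)})$, and for $t<\tau$ we get
$h^{\alpha_t\beta_t}(x_t)\ge\bar h(x_t)-\nu_t$ and
\[
(Lu+f)^-(x_t)\le(\bar h^-+\mu)(x_t)+\nu_t.
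\]
As $\bbeta$ was arbitrary, we conclude as in (i).
\end{proof}

\section{A two-sided approximation result}\label{sec:approx}

In this section $\sigma$ and $b$ are as before, but $c\ge0$ and $f$ are
any functions on $A\times B\times D$ that are regular on each compact
subset of $D$. The operators $L^{\alpha\beta}$ and $H$ are formed with
these functions. We assume that a nonnegative
$\Psi\in C(\bar D)\cap C^2_{loc}(D)$ vanishes on $\partial D$ and
satisfies
\begin{equation}\label{psi}
L^{\alpha\beta}\Psi+|f^{\alpha\beta}|\le-1
\quad\text{in $D$ for all }\alpha,\beta.
\end{equation}
Put $M=\max\Psi$. The mollifying kernel in this section is chosen
nonnegative.

\begin{theorem}\label{thm:pair}
For every $\varepsilon>0$ there are $\xi,\eta\in C_0^\infty(D)$, with
values in $[0,2M]$, such that $\hat u=\Psi-\xi$ and
$\check u=\eta-\Psi$ satisfy
\begin{equation}\label{pair}
\max_{\bar D}(\hat u-\check u)<2\varepsilon,\qquad
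\|H[\hat u]^+\|_d<\varepsilon,\qquad
\|H[\check u]^-\|_d<\varepsilon.
\end{equation}
\end{theorem}

We say that $u$ is twice differentiable at $x$ if
$u(y)=q(y)+o(|y-x|^2)$ for a quadratic polynomial $q$. We then define
$L^{\alpha\beta}u(x)$ and $H[u](x)$ by substituting $q$ for $u$. At such
a point,
\begin{equation}\label{min}
L^{\alpha\beta}u(x)\ge0\quad
\text{if $u$ has a local minimum at $x$ and $u(x)\le0$.}
\end{equation}
A function $u$ on $\bR^d$ is semiconvex if $u+N|x|^2$ is convex for some
constant $N$. Alexandrov's theorem \cite[Theorem A.2]{CIL} states that
such a function is twice differentiable almost everywhere. At each point
$x$ where it is,
\begin{equation}\label{jets}
D^ku^{(\rho)}(x)\to D^kq(x)\quad\text{as }\rho\downarrow0,\qquad
k=0,1,2,
\end{equation}
because differentiating the kernel gives
$D^k(u-q)^{(\rho)}(x)=o(\rho^{2-k})$.

Let $\cS$ be the set of all $u\in C(\bar D)$ with the following two
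properties:
\begin{itemize}
\item[(a)] $u\le\Psi$, with equality outside a compact subset of $D$;
\item[(b)] each point of $D$ has a neighborhood in which $u$ is the
minimum of finitely many $C^2$ functions $\chi$ satisfying
$H[\chi]\le0$.
\end{itemize}
This set contains $\Psi$ and is closed under finite minima. Define
\[
U(x)=\inf_{u\in\cS}u(x),\qquad x\in\bar D.
\]

\begin{lemma}\label{lem:perron}
{\rm(i)} The function $U$ is upper semicontinuous, and $|U|\le\Psi$.

{\rm(ii)} If $\chi$ is continuous and $U<\chi$ on a compact set
$\Gamma\subset\bar D$, then $u<\chi$ on $\Gamma$ for some $u\in\cS$.

{\rm(iii)} If $y\in D$ and $p$ is a quadratic polynomial with $p\ge U$
near $y$ and $p(y)=U(y)$, then $H[p](y)\ge0$.
\end{lemma}

\begin{proof}
(i) Only $U\ge-\Psi$ needs proof. Suppose that $u\in\cS$ and $u+\Psi$
has a negative minimum, at a point $y$. Then $y\in D$. Take $\chi$ from
(b) with $\chi(y)=u(y)$. The function $\chi+\Psi$ has a negative local
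minimum at $y$. By \eqref{min} and \eqref{psi}, at $y$ we have
$L^{\alpha\beta}\chi+f^{\alpha\beta}\ge
-L^{\alpha\beta}\Psi+f^{\alpha\beta}\ge1$ for all $\alpha,\beta$. This
contradicts $H[\chi]\le0$.

(ii) The relatively open sets $\{u<\chi\}$, $u\in\cS$, cover $\Gamma$.
Take the minimum of the functions in a finite subcover.

(iii) Suppose that $H[p](y)<0$. Put $p_r(x)=p(x)+2|x-y|^4-r^4$ and
$V=\{x:|x-y|<r\}$. For small $r>0$ we have $\bar V\subset D$,
$H[p_r]<0$ in $V$, and $p_r=p+r^4>U$ on $\partial V$. By (ii), some
$u\in\cS$ satisfies $u<p_r$ on $\partial V$. Replace $u$ by
$\min(u,p_r)$ in $V$. This does not change $u$ near $\partial V$, so the
new function is in $\cS$. Its value at $y$ is at most $U(y)-r^4$, which
is impossible.
\end{proof}

For $n\ge1$ and $x\in\bR^d$ define the sup-convolution
\[
W_n(x)=\max_{y\in\bar D}\big(U(y)-n|x-y|^2\big).
\]
It is semiconvex, since $W_n+n|x|^2$ is a maximum of affine functions.
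On $\bar D$ we have $-M\le U\le W_n\le M$. If $x\in\bar D$ and $y$ is a
maximizer, then
\begin{equation}\label{dist}
n|x-y|^2\le U(y)-U(x),\qquad\text{and so}\qquad
|x-y|\le r_n:=(2M/n)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:conv}
For every compact $\Gamma\subset D$ we have
$\|H[W_n]^-\|_{L_d(\Gamma)}\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Let $\omega$ be a nondecreasing modulus of continuity of $c$ and $f$ on
a compact neighborhood $\Gamma'\subset D$ of $\Gamma$. Take $n$ so large
that the closed $r_n$-neighborhood of $\Gamma$ lies in $\Gamma'$. Let
$W_n$ be twice differentiable at $x\in\Gamma$, with polynomial $q$, and
let $y$ be a maximizer for $W_n(x)$. For $s>0$ put
$q_s(z)=q(z)+s|z-x|^2$, so that $q_s\ge W_n$ near $x$.

The function $W_n(z)+n|z-y|^2$ attains its minimum $U(y)$ at $z=x$.
Hence the polynomial $q_s(z)+n|z-y|^2$ does the same and has a positive
definite Hessian. It follows that in
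\[
p(y'):=\min_{z\in\bR^d}\big(q_s(z)+n|z-y'|^2\big)
\]
the minimizer $z(y')$ is an affine function of $y'$ with $z(y)=x$. So
$p$ is a quadratic polynomial, $p(y)=U(y)$, and for $y'$ near $y$
\[
p(y')\ge W_n(z(y'))+n|z(y')-y'|^2\ge U(y').
\]
Lemma \ref{lem:perron} (iii) gives $H[p](y)\ge0$.

The polynomial $q_s(z)+n|z-y'|^2-p(y')$ of $(z,y')$ is nonnegative and
vanishes at $(x,y)$. Therefore $Dp(y)=Dq_s(x)=2n(y-x)$ and
\[
l_il_jD_{ij}p\le k_ik_jD_{ij}q_s+2n|k-l|^2
\quad\text{for all }k,l\in\bR^d.
\]
Take for $k$ and $l$ corresponding columns of $\sigma^{\alpha\beta}(x)$
and $\sigma^{\alpha\beta}(y)$, and sum over the columns. Omitting
$\alpha,\beta$, and using also $p(y)\ge q_s(x)=W_n(x)$ and $c\ge0$, we
obtain
\begin{align*}
a_{ij}(y)D_{ij}p&\le a_{ij}(x)D_{ij}q_s+K_1^2n|x-y|^2,\\
b_i(y)D_ip(y)&\le b_i(x)D_iq_s(x)+2K_1n|x-y|^2,\\
f(y)-c(y)p(y)&\le f(x)-c(x)q_s(x)+(M+1)\omega(r_n).
\end{align*}
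Add these inequalities, take $\sup_\alpha\inf_\beta$, and let
$s\downarrow0$. Together with $H[p](y)\ge0$ and \eqref{dist}, this
shows that for almost all $x\in\Gamma$
\[
H[W_n]^-(x)\le(K_1^2+2K_1)\Big(\max_{|y'-x|\le r_n}U(y')-U(x)\Big)
+(M+1)\omega(r_n).
\]
The right-hand side is uniformly bounded. It tends to zero at each $x$
because $U$ is upper semicontinuous. Dominated convergence finishes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pair}]
We first find semiconvex $\xi$ and $\eta$. The set
$\Gamma=\{\Psi\ge\varepsilon/3\}$ is a compact subset of $D$. Fix $n$ so
large that $W=W_n$ satisfies
\[
\|H[W]^-\|_{L_d(\Gamma)}<\varepsilon,\qquad
W\le\Psi+\varepsilon/3\quad\text{on }\bar D.
\]
The second condition can be met by \eqref{dist}, since $U\le\Psi$ and
$\Psi$ is uniformly continuous. Since $U\le W$, Lemma \ref{lem:perron}
(ii) gives $u\in\cS$ with $u<W+\varepsilon$ on $\bar D$. Put
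\[
\xi=\Psi-u,\qquad\eta=(W+\Psi-\varepsilon)^+.
\]
Both functions take values in $[0,2M]$, are locally semiconvex in $D$,
and have compact support in $D$; in fact $\eta=0$ outside $\Gamma$.
Extended by zero, they are therefore semiconvex and Lipschitz on
$\bR^d$.

For this choice $\hat u=u$ and $\check u=\max(W-\varepsilon,-\Psi)$, so
the first inequality in \eqref{pair} holds. Let $x\in D$ be a point at
which $\xi$, $\eta$, and $W$ are twice differentiable. Take $\chi$ from
(b) with $\chi(x)=u(x)$. Applying \eqref{min} to $\chi-u$ gives
$H[\hat u](x)\le H[\chi](x)\le0$. If $\eta(x)=0$, then \eqref{min} and
\eqref{psi} give $H[\check u](x)\ge1$. If $\eta(x)>0$, then
$x\in\Gamma$ and $H[\check u](x)=H[W-\varepsilon](x)\ge H[W](x)$. Thus
all of \eqref{pair} holds.

It remains to check that \eqref{pair} survives when $\xi,\eta$ are
replaced by $\xi^{(\rho)},\eta^{(\rho)}$ with small $\rho$. These
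functions take values in $[0,2M]$, are supported in a fixed compact
subset of $D$, and converge uniformly to $\xi,\eta$. Their gradients are
bounded and their Hessians are bounded from below, uniformly in $\rho$.
So $L^{\alpha\beta}\xi^{(\rho)}\ge-N$ and
$L^{\alpha\beta}\eta^{(\rho)}\ge-N$ in $D$, with $N>0$ independent of
$\alpha,\beta,\rho$. By \eqref{psi},
\[
H[\Psi-\xi^{(\rho)}]^+\le N,\qquad H[\eta^{(\rho)}-\Psi]^-\le N.
\]
By \eqref{jets} the left-hand sides converge almost everywhere to
$H[\Psi-\xi]^+$ and $H[\eta-\Psi]^-$. Hence they converge in $L_d(D)$,
and the strict inequalities \eqref{pair} hold for small $\rho$.
\end{proof}

\section{Proof of Theorem \ref{thm:dpp}}\label{sec:proof}

We return to the assumptions of Section \ref{sec:main}. Fix
$\varepsilon\in(0,1)$ and a smooth function $g_0$ on $\bR^d$ with
$|g-g_0|\le\varepsilon$ on $\bar D$. Mollifying $c$ and $f$ in the
expression $L^{\alpha\beta}g_0+f^{\alpha\beta}$, we get a function
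$\tilde f^{\alpha\beta}$, regular on $\bar D$, such that
$\|\env{Lg_0+f-\tilde f}\|_d\le\varepsilon$. Put
\[
\Psi=\big(1+\sup_{\bar D}\env{\tilde f}\big)G,\qquad M=\max\Psi,
\]
and then choose $\rho$ so that
$2M\|\env{c-c^{(\rho)}}\|_d\le\varepsilon$.

We correct $c^{(\rho)}$ so that $G$ remains a barrier. Note that $G>0$
in $D$, since at an interior zero we would have $L^{\alpha\beta}G\ge0$.
In $D$ define
\[
c_0^{\alpha\beta}
=\frac{a^{\alpha\beta}_{ij}D_{ij}G+b^{\alpha\beta}_iD_iG+1}{G},\qquad
\tilde c=\max(c^{(\rho)},c_0,0).
\]
The function $\tilde c$ is regular on compact subsets of $D$. Assumption
\ref{as:barrier} says that $c\ge c_0$. Hence $c=\max(c,c_0,0)$ and
$|\tilde c-c|\le|c^{(\rho)}-c|$. Let $\tilde L$ and $\tilde H$ be formed
with $\tilde c,\tilde f$ in place of $c,f$. From $\tilde c\ge c_0$ we
get $\tilde L^{\alpha\beta}G\le-1$, so \eqref{psi} holds for $\tilde L$
and $\tilde f$.

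Take $\hat u$ and $\check u$ from Theorem \ref{thm:pair} applied to
$\tilde H$, and set
\[
\hat v=g_0+\hat u,\qquad\check v=g_0+\check u.
\]
For $u=\hat u$ and for $u=\check u$ we have $|u|\le2M$, and therefore
\begin{equation}\label{mu}
\big|L^{\alpha\beta}(g_0+u)+f^{\alpha\beta}
-(\tilde L^{\alpha\beta}u+\tilde f^{\alpha\beta})\big|\le\mu,
\end{equation}
where $\mu=\env{Lg_0+f-\tilde f}+2M\env{c-c^{(\rho)}}$ satisfies
$\|\mu\|_d\le2\varepsilon$.

Outside a compact subset of $D$ we have $\hat u=\Psi$ and
$\check u=-\Psi$. By \eqref{psi}, the functions
\[
h_1^{\alpha\beta}=(\tilde L^{\alpha\beta}\hat u+\tilde f^{\alpha\beta})^+,
\qquad
h_2^{\alpha\beta}=-(\tilde L^{\alpha\beta}\check u+\tilde f^{\alpha\beta})^-
\]
vanish there. Extended by zero to $\partial D$, they are thus regular on
$\bar D$. Moreover, $\bar h_1=\tilde H[\hat u]^+$ and
$\bar h_2=-\tilde H[\check u]^-$. In view of \eqref{mu}, Lemma
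\ref{lem:ver} (i) applies to $\hat v,h_1$ and Lemma \ref{lem:ver} (ii)
applies to $\check v,h_2$. For every choice of $\gamma$ and $\lambda$ we
obtain
\begin{equation}\label{halves}
T\hat v\le\hat v+3N_0\varepsilon,\qquad
T\check v\ge\check v-3N_0\varepsilon\qquad\text{on }\bar D.
\end{equation}

First use this for $T_0$. Since $v=T_0g$ and $\hat v=\check v=g_0$ on
$\partial D$,
\[
\check v-(3N_0+1)\varepsilon\le v\le\hat v+(3N_0+1)\varepsilon.
\]
But $\hat v\le\check v+2\varepsilon$ by \eqref{pair}. Hence, with
$N_1=3N_0+3$,
\begin{equation}\label{close}
|\hat v-v|\le N_1\varepsilon,\qquad|\check v-v|\le N_1\varepsilon
\qquad\text{on }\bar D.
\end{equation}
So on $\bar D$ the function $v$ is a uniform limit of continuous
functions. As $v=g$ outside $D$, assertion (i) follows.

Now take arbitrary $\gamma$ and $\lambda$. By \eqref{contr},
\eqref{halves}, and \eqref{close},
\begin{gather*}
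Tv\le T\hat v+N_1\varepsilon\le\hat v+2N_1\varepsilon
\le v+3N_1\varepsilon,\\
Tv\ge T\check v-N_1\varepsilon\ge\check v-2N_1\varepsilon
\ge v-3N_1\varepsilon.
\end{gather*}
Letting $\varepsilon\downarrow0$ gives \eqref{dpp} on $\bar D$. For
$x\notin D$ we have $\gamma=0$, and \eqref{dpp} is trivial. \qed

\section{Proof of Theorems \ref{thm:holder} and \ref{thm:compare}}
\label{sec:cor}

We keep the functions $\hat v,\check v$ of Section \ref{sec:proof}. They
converge uniformly to $v$ as $\varepsilon\downarrow0$, and by
\eqref{pair} and \eqref{mu}
\begin{equation}\label{defect}
\|H[\hat v]^+\|_d\le3\varepsilon,\qquad
\|H[\check v]^-\|_d\le3\varepsilon.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:holder}]
We use the weak Harnack inequality of Krylov and Safonov
\cite[Theorem 9.22]{GT}. Let $\cL=a_{ij}D_{ij}+b_iD_i$ have Borel
coefficients, with the eigenvalues of $a$ in $[\delta,\delta^{-1}]$ and
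$|b|\le K_0$. Let $V_R\subset V_{2R}$ be concentric closed balls in $D$
of radii $R$ and $2R$, where $K_0R\le1$. If $z\in C^2(V_{2R})$, $z\ge0$,
and $\cL z\le k$, then
\begin{equation}\label{harnack}
\Big(\frac1{|V_R|}\int_{V_R}z^p\,dx\Big)^{1/p}
\le C\Big(\min_{V_R}z+R\|k\|_d\Big),
\end{equation}
where $p>0$ and $C\ge1$ depend only on $d$ and $\delta$.

For $u=\hat v$ and for $u=-\check v$ we have
\[
\inf_{\alpha,\beta}
(a^{\alpha\beta}_{ij}D_{ij}u+b^{\alpha\beta}_iD_iu)
<k:=1+H[\hat v]^++H[\check v]^-+\env c|u|+\env f.
\]
By \eqref{close} and \eqref{defect}, $\|k\|_d\le N$ with $N$ independent
of $\varepsilon$. Choosing at each point the first suitable pair in a
dense sequence in $A\times B$, we find an operator $\cL$ as above with
$\cL u\le k$. Apply \eqref{harnack} to $u-\min_{V_{2R}}u$ and let
$\varepsilon\downarrow0$. Then \eqref{harnack}, with $N$ in place of
$\|k\|_d$, holds for
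\[
z_1=v-\min_{V_{2R}}v\qquad\text{and}\qquad z_2=\max_{V_{2R}}v-v.
\]

Let $\omega(R)$ be the oscillation of $v$ on $V_R$. One of $z_1,z_2$ is
at least $\omega(2R)/2$ on at least half of $V_R$, and their minima over
$V_R$ add up to $\omega(2R)-\omega(R)$. With $C_1=2^{1+1/p}C$ it follows
that
\[
\omega(R)\le(1-1/C_1)\,\omega(2R)+NR.
\]
Iteration gives local H\"older continuity with any exponent
$\theta\in(0,1)$ such that $2^{-\theta}>1-1/C_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compare}]
Objects of the second game carry a prime. Fix $x\in D$ and put
$s=H[\hat v]^+(x)$. Let $q(y)$ be the second-order Taylor polynomial of
$\hat v$ at $x$ minus $s|y-x|^2/(2d\delta)$. Then $H[q](x)\le0$, so
$0\ge H'[q](x)\ge H'[\hat v](x)-s/(\delta\delta')$. By \eqref{defect},
$\|H'[\hat v]^+\|_d\le3\varepsilon/(\delta\delta')$.

Let $Q$ be a domain with $\bar Q\subset D$, and let $T'$ be the operator
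$T_0$ of the second game played in $Q$. Let $h$ be obtained from
$L'\hat v+f'$ by mollifying $c'$ and $f'$, and put
$\mu=\env{L'\hat v+f'-h}$. Then $h$ is regular on $\bar Q$,
$\bar h^+\le H'[\hat v]^++\mu$, and $\|\mu\|_{L_d(Q)}$ can be made as
small as we wish. Lemma \ref{lem:ver} (i), applied in $Q$, gives
$T'\hat v\le\hat v+3N_0'\varepsilon/(\delta\delta')$. Letting
$\varepsilon\downarrow0$ we get $T'v\le v$ in $Q$. By Theorem
\ref{thm:dpp} for the second game,
\[
v'=T'v'\le T'v+\sup_{\partial Q}|v'-v|\le v+\sup_{\partial Q}|v'-v|
\quad\text{in }Q.
\]
The functions $v$ and $v'$ are continuous and agree outside $D$, so the
last term tends to zero as $Q$ exhausts $D$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BL08} R. Buckdahn and J. Li, \emph{Stochastic differential
games and viscosity solutions of Hamilton--Jacobi--Bellman--Isaacs
equations}, SIAM J. Control Optim. 47 (2008), 444--475.

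\bibitem{CIL} M.G. Crandall, H. Ishii, and P.-L. Lions, \emph{User's
guide to viscosity solutions of second order partial differential
equations}, Bull. Amer. Math. Soc. 27 (1992), 1--67.

\bibitem{EKTZ} I. Ekren, C. Keller, N. Touzi, and J. Zhang, \emph{On
viscosity solutions of path dependent PDEs}, Ann. Probab. 42 (2014),
204--236.

\bibitem{FS89} W.H. Fleming and P.E. Souganidis, \emph{On the existence
of value functions of two-player, zero-sum stochastic differential
games}, Indiana Univ. Math. J. 38 (1989), 293--314.

\bibitem{GT} D. Gilbarg and N.S. Trudinger, \emph{Elliptic partial
differential equations of second order}, Springer, Berlin, 2001.

\bibitem{Is87} H. Ishii, \emph{Perron's method for Hamilton--Jacobi
equations}, Duke Math. J. 55 (1987), 369--384.

\bibitem{JLS} R. Jensen, P.-L. Lions, and P.E. Souganidis, \emph{A
uniqueness result for viscosity solutions of second order fully
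nonlinear partial differential equations}, Proc. Amer. Math. Soc. 102
(1988), 975--978.

\bibitem{Ko09} J. Kovats, \emph{Value functions and the Dirichlet
problem for Isaacs equation in a smooth domain}, Trans. Amer. Math. Soc.
361 (2009), 4045--4076.

\bibitem{Kr77} N.V. Krylov, \emph{Controlled diffusion processes},
Springer, New York, 1980.

\bibitem{Kr12} N.V. Krylov, \emph{On the existence of smooth solutions
for fully nonlinear elliptic equations with measurable ``coefficients''
without convexity assumptions}, arXiv:1203.1298.

\bibitem{Kr13} N.V. Krylov, \emph{On the dynamic programming principle
for uniformly nondegenerate stochastic differential games in domains},
arXiv:1205.0048.

\bibitem{Kr14} N.V. Krylov, \emph{On the dynamic programming principle
for uniformly nondegenerate stochastic differential games in domains and
the Isaacs equations}, Probab. Theory Related Fields 158 (2014),
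751--783; arXiv:1205.0050.

\bibitem{Kr14b} N.V. Krylov, \emph{On the independence of the value
function for stochastic differential games of the probability space},
arXiv:1404.2972.

\bibitem{Si14} M. S\^{\i}rbu, \emph{Stochastic Perron's method and
elementary strategies for zero-sum differential games}, arXiv:1305.5083.

\bibitem{Si15} M. S\^{\i}rbu, \emph{Asymptotic Perron's method and
simple Markov strategies in stochastic games and control},
arXiv:1402.7030.

\bibitem{Sw96} A. \'Swi\c{e}ch, \emph{Another approach to the existence
of value functions of stochastic differential games}, J. Math. Anal.
Appl. 204 (1996), 884--897.

\end{thebibliography}
\end{document}
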